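\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\MSSA}{\mathrm{MSSA}}

\begin{document}
\title{A Short Proof of Linear-Rate Subspace Denoising\\ via Attention Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Wang, Lu, Yu, Pai, Qu, and Ma (ICML 2025) states that, on a noisy mixture of low-rank Gaussians, every layer of an attention-only transformer multiplies the signal-to-noise ratio by exactly $1+\eta\tau$. We give a proof of about a page, which uses one Chernoff bound on a Gaussian Gram matrix and compares differences of attention scores with a single number. The statement needs one correction: with $L$ layers, the constant in its noise condition must depend on the accumulated gain $(1+\eta\tau)^{L-1}$. With a constant independent of the depth, as printed, the theorem is false. We prove a converse showing that our condition is necessary up to an absolute factor, for every admissible threshold $\tau$. If each layer is divided by $1+\eta\tau$, the same short proof gives the original conclusion under the original hypotheses at all depths.
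\end{abstract}

\section{Introduction}

One way to obtain an interpretable deep network is to let each layer perform one step of an iterative algorithm. Yu et al.\ \cite{yu} derived the multi-head subspace self-attention (MSSA) operator in this way. Wang et al.\ \cite{wang} then built a transformer from MSSA and skip connections alone, and supported it with a denoising guarantee. They consider $N$ tokens near $K$ orthogonal subspaces of dimension $p\gtrsim\log N$, with noise level $\delta\lesssim\sqrt{\log N/p}$. Their Theorem~1 asserts that, with probability $1-KLN^{-\Omega(1)}$, the signal-to-noise ratio (SNR) of each cluster grows by the exact factor $1+\eta\tau$ from layer to layer. Here $L$ is the depth, $\eta$ is the step size, and $\tau$ is a threshold applied to the soft-max.

Although the resulting dynamics are simple, the published proof uses eight probabilistic estimates. They control norms, three kinds of inner products, a Gaussian maximum from below, and two soft-max ratios. Moreover, one of them is established for the initial tokens and then applied after the signal has been amplified. This leads to the following question:
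\begin{center}
\emph{Can a single elementary estimate prove the denoising guarantee\\ throughout the range in which it is true?}
\end{center}

\subsection{Related Works}

\paragraph{Subspace denoising by attention.} The model, the theorem, and the closed form of the iterates are due to \cite{wang}. So is the plan of treating signal and noise columns separately and inducting on the layer, which we keep. The result is also presented in the book \cite[Section 5.3.1]{book}. We know of no earlier proof that differs from the one in \cite{wang}, and of no earlier correction.

\paragraph{Sharp and diffuse soft-max.} A score that is well separated from the others takes almost all the soft-max weight, a fact used by Ramsauer et al.\ \cite{ramsauer} for retrieval in Hopfield networks. Scores in a bounded range all receive small weight, as in Veli\v{c}kovi\'c et al.\ \cite[Lemma 2.1]{velickovic}. Chen et al.\ \cite{chen} derive both regimes from entrywise bounds on the Gram matrix of the tokens. Our margin rule in Section~\ref{sec:margin} is a quantitative form of these two known facts.

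\paragraph{Gaussian scores.} Our concentration lemma is the standard chi-square argument behind the Johnson--Lindenstrauss lemma \cite{dasgupta}, combined with polarization. Our converse reflects the condensation of soft-max weights on large Gaussian scores, known from Derrida's random energy model \cite{derrida} and connected to attention in \cite{giorlandino}. No result from any of these works is needed in the proofs.

\subsection{Our Contributions}

\begin{itemize}[leftmargin=*]
\item \textbf{A proof from one estimate.} We prove the exact SNR recursion with explicit constants and a failure probability independent of $L$ (Theorem~\ref{thm:main}). This gives \cite[Theorem 1]{wang} for every $\eta$ and $L$ and its whole range of $\tau$, with a noise constant that depends on $\eta$ and $L$.
\item \textbf{A matching converse.} No proof can remove this dependence (Theorem~\ref{thm:converse}). The converse serves only to show that no strength has been lost, and it is not used to prove Theorem~\ref{thm:main}.
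\item \textbf{All depths after rescaling.} Dividing each layer by a fixed scalar removes the dependence on depth (Corollary~\ref{cor:rescale}).
\end{itemize}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, and $O(\cdot)$ hides an absolute constant. The soft-max of $\bm m\in\R^N$ has entries $\sigma_j(\bm m)=e^{m_j}/\sum_{i}e^{m_i}$.

\section{Technical Approach and Justification}

We first recall the setting of \cite{wang}, and then make two deterministic observations about it.

\subsection{The Token Model and the Denoising Operator}

\begin{defi}[\cite{wang}]\label{def:model}
Split $[N]$ into $K\ge2$ clusters $C_1,\dots,C_K$ of size $N/K$. Let $\bm U_1,\dots,\bm U_K\in\R^{d\times p}$ be such that $[\bm U_1,\dots,\bm U_K]$ has orthonormal columns. For $i\in C_k$, column $i$ of $\bm Z^{(0)}\in\R^{d\times N}$ is
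\[
\bm U_k\bm a_i+\sum_{j\ne k}\bm U_j\bm e_{i,j},
\]
where all the vectors $\bm a_i\sim\mathcal N(\bm 0,\bm I_p)$ and $\bm e_{i,j}\sim\mathcal N(\bm 0,\delta^2\bm I_p)$ are independent and $\delta>0$.
\end{defi}

For a step size $\eta>0$, the layers are
\begin{equation}\label{eq:layer}
\bm Z^{(l+1)}=\bm Z^{(l)}+\eta\,\MSSA(\bm Z^{(l)}),\qquad
\MSSA(\bm Z)=\sum_{k=1}^K\bm U_k\bm U_k^T\bm Z\,\varphi(\bm Z^T\bm U_k\bm U_k^T\bm Z).
\end{equation}
The map $\varphi$ acts on each column $\bm m$ separately: $\varphi(\bm m)_j$ is $\tau$ if $\sigma_j(\bm m)>\tau$, and is $0$ otherwise. If $\bm Z_k$ consists of the columns of $\bm Z$ indexed by $C_k$, then
\[
\SNR(\bm Z_k)=\frac{\|\bm U_k\bm U_k^T\bm Z_k\|_F}{\|(\bm I-\bm U_k\bm U_k^T)\bm Z_k\|_F}.
\]
The conditions $K\ge2$ and $\delta>0$ only ensure that the denominator is nonzero.

\subsection{Reduction to One Head}\label{sec:head}

Put $\bm X_k^{(l)}=\bm U_k^T\bm Z^{(l)}$. By orthonormality, $\bm Z^{(l)}=\sum_k\bm U_k\bm X_k^{(l)}$, and \eqref{eq:layer} updates each $\bm X_k^{(l)}$ separately by the same map
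\[
F(\bm X)=\bm X+\eta\bm X\varphi(\bm X^T\bm X).
\]
In head $k$, call column $i$ a \emph{signal column} if $i\in C_k$, and a \emph{noise column} otherwise. Set $\bm g_i=\bm a_i$ in the first case and $\bm g_i=\bm e_{i,k}/\delta$ in the second. For each fixed $k$, the vectors $\bm g_1,\dots,\bm g_N$ are i.i.d.\ $\mathcal N(\bm 0,\bm I_p)$.

Let $\bm X_k(\theta,\delta)$ be the matrix with signal columns $\theta\bm g_i$ and noise columns $\delta\bm g_i$, so that $\bm X_k^{(0)}=\bm X_k(1,\delta)$. The numerator of $\SNR(\bm Z_k^{(l)})$ is the Frobenius norm of the signal columns indexed by $C_k$. The denominator is the Frobenius norm of the noise columns indexed by $C_k$, collected over the other heads. Thus it suffices to show that $F$ multiplies signal columns by $1+\eta\tau$ and fixes noise columns.

\subsection{A Margin Rule for the Thresholded Soft-Max}\label{sec:margin}

Define
\[
\gamma=1+\eta\tau,\qquad \Lambda=\log\frac{(N-1)\tau}{1-\tau},\qquad \text{where }\tfrac12<\tau<1 .
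\]
Column $\bm x_i$ of $\bm X$ has scores $m_j=\langle\bm x_i,\bm x_j\rangle$, $j\in[N]$. We say that it \emph{selects} $j$ if $\sigma_j(\bm m)>\tau$. Since $\tau>1/2$, it selects at most one index. The map $F$ replaces $\bm x_i$ by $\bm x_i+\eta\tau\bm x_j$ if it selects $j$, and fixes $\bm x_i$ if it selects nothing. The inequality $\sigma_j(\bm m)>\tau$ rearranges to
\[
\frac1{N-1}\sum_{j'\ne j}e^{-(m_j-m_{j'})}<e^{-\Lambda}.
\]
This gives the following rule.
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item If $m_j$ exceeds every other score by more than $\Lambda$, the column selects $j$.
\item If no two scores differ by more than $\Lambda$, the column selects nothing.
\end{enumerate}

\section{Main Results}

Throughout, $\bm Z^{(0)}$ is as in Definition~\ref{def:model}, and we assume
\begin{equation}\label{eq:hyp}
N\ge4,\qquad p\ge64\log N,\qquad \delta\le\frac18\sqrt{\frac{\log N}{p}},\qquad \frac12<\tau\le\frac1{1+Ne^{-9p/32}} .
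\end{equation}
These conditions follow from the explicit hypotheses in \cite[Lemma 3]{wang}, which also include $p\ge64(\sqrt{\log N}+1)^2$ and $N\ge8\pi K^2\log^3N$. The range of $\tau$ gives $\log(N-1)<\Lambda<9p/32$. Since $N-1\ge N^{3/4}$, we obtain
\begin{equation}\label{eq:Lambda}
6\delta\sqrt{p\log N}\le\tfrac34\log N<\Lambda<\tfrac{9}{32}\,p .
\end{equation}

\subsection{Denoising at a Linear Rate}

\begin{thm}\label{thm:main}
Let the layers be given by \eqref{eq:layer}. Assume \eqref{eq:hyp} and
\begin{equation}\label{eq:depth}
(1+\eta\tau)^{L-1}\,\delta\sqrt{p\log N}\le\Lambda/6 .
\end{equation}
Then, with probability at least $1-3KN^{-1/2}$,
\begin{equation}\label{eq:snr}
\SNR(\bm Z_k^{(l+1)})=(1+\eta\tau)\,\SNR(\bm Z_k^{(l)})\qquad\text{for all }k\in[K]\text{ and }0\le l\le L-1 .
\end{equation}
\end{thm}

\begin{coro}\label{cor:rescale}
Assume only \eqref{eq:hyp}, and use the layers $\bm Z^{(l+1)}=\gamma^{-1}\big(\bm Z^{(l)}+\eta\,\MSSA(\bm Z^{(l)})\big)$. Then, with probability at least $1-3KN^{-1/2}$, the identity in \eqref{eq:snr} holds for all $k\in[K]$ and all $l\ge0$.
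\end{coro}

Both are proved in Appendix~\ref{app:main}. We compare the statement and the proof with those of \cite{wang}.

\begin{itemize}[leftmargin=*]
\item \textbf{Recovering the original statement.} Since $\Lambda>\frac34\log N$, condition \eqref{eq:depth} holds whenever
\[
\delta\le c\sqrt{\log N/p},\qquad c=\tfrac18(1+\eta)^{-(L-1)} .
\]
So for any $\eta$ and $L$ we obtain \cite[Theorem 1]{wang}, with this $c$ as the constant in $\delta\lesssim\sqrt{\log N/p}$. The constant can be taken absolute when $\eta L=O(1)$. The depth may also grow with $N$, subject to \eqref{eq:depth}.

\item \textbf{What has been simplified.} Signal and noise columns are multiples of the same i.i.d.\ family, so one Gram matrix bound replaces the five norm and inner-product estimates of \cite[Lemma 2]{wang}. The other three estimates there are not needed. One of them, the lower bound on a Gaussian maximum, finds a competitor that stops a noise column from selecting itself. The remaining two stop it from selecting another column. Rule (M2) does both at once, and the condition $N\ge8\pi K^2\log^3N$ disappears.
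\end{itemize}

\subsection{Necessity of the Depth Condition}

\begin{thm}\label{thm:converse}
Let the layers be given by \eqref{eq:layer}. Assume \eqref{eq:hyp} and
\begin{equation}\label{eq:deep}
(1+\eta\tau)^{L-1}\,\delta\sqrt{p\log N}\ge7\Lambda .
\end{equation}
Then, with probability at least $1-3KN^{-1/2}-O(N^{-1/20}\sqrt{\log N})$, there are $l\in[L-1]$ and $k\in[K]$ with
$\SNR(\bm Z_k^{(l+1)})<(1+\eta\tau)\,\SNR(\bm Z_k^{(l)})$.
\end{thm}

The proof is in Appendix~\ref{app:converse}. Conditions \eqref{eq:depth} and \eqref{eq:deep} concern the same quantity, so Theorem~\ref{thm:main} is optimal up to an absolute factor whenever $K=o(\sqrt N)$.

\begin{itemize}[leftmargin=*]
\item \textbf{A counterexample to the printed statement.} In \cite{wang}, the symbol $\lesssim$ hides an absolute constant. Fix any $c\in(0,1/8]$, however small. Take $K=2$, $\eta=1$, $\tau=3/4$, any $p\ge64\log N$, and $\delta=c\sqrt{\log N/p}$. For even $N\ge3^7$, condition \eqref{eq:hyp} holds and $\Lambda\le\log(3N)\le\frac87\log N$. Hence \eqref{eq:deep} holds for any fixed $L$ with $c(7/4)^{L-1}\ge8$. For $c=1/8$, the constant used in \cite{wang}, nine layers suffice. As $N\to\infty$, the probability of the claimed recursion tends to $0$ rather than to $1$.

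\item \textbf{Where the depth enters the original proof.} Case 2 of \cite[Lemma 3]{wang} applies \cite[Lemma 2(iv)]{wang} to the scores $\theta\langle\bm a_j,\bm e_{i,k}\rangle$ for arbitrary $\theta\ge1$, but that estimate is proved only for $\theta=1$. With $\theta$ restored, its proof requires $6\theta\delta\sqrt{p\log N}\le\log(N/(2K))$. At $\theta=\gamma^{L-1}$, this requirement implies \eqref{eq:depth}.
\end{itemize}

\section{Conclusion}

Linear-rate denoising by thresholded subspace attention follows from the near-orthogonality of Gaussian vectors. A signal column prefers itself by a margin larger than $\Lambda$, while the scores of a noise column lie within $\Lambda$ of each other. The second property is lost once the signal has been amplified enough, and Theorems~\ref{thm:main} and~\ref{thm:converse} locate that amplification up to an absolute factor. We have not determined how the SNR evolves beyond this point.

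\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminary Results}

Put $\Delta=\frac{17}{6}\sqrt{p\log N}$. Since $p\ge64\log N$, we have $\Delta\le17p/48$.

\begin{lemma}\label{lem:gram}
Let $\bm g_1,\dots,\bm g_N$ be i.i.d.\ $\mathcal N(\bm 0,\bm I_p)$ with $p\ge64\log N$. With probability at least $1-3N^{-1/2}$,
\begin{equation}\label{eq:gram}
\big|\|\bm g_i\|^2-p\big|\le\Delta\quad\text{and}\quad|\langle\bm g_i,\bm g_j\rangle|\le\Delta\qquad\text{for all }i\ne j .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y=\|\bm g_1\|^2-p$ and $r=\sqrt{\log N/p}\le1/8$. For $\lambda=\pm r$, the chi-square formula $\E e^{\lambda Y}=e^{-\lambda p}(1-2\lambda)^{-p/2}$ gives
\[
\log\E e^{\lambda Y}=p\sum_{\nu\ge2}\frac{(2\lambda)^\nu}{2\nu}\le\frac{pr^2}{1-2r}\le\frac43\log N .
\]
By Markov's inequality, $\P(\pm Y>\Delta)\le N^{4/3}e^{-r\Delta}=N^{-3/2}$ for each sign. For $i\ne j$, the vectors $(\bm g_i\pm\bm g_j)/\sqrt2$ are independent standard Gaussians, and their squared norms differ by $2\langle\bm g_i,\bm g_j\rangle$. So $2\langle\bm g_i,\bm g_j\rangle$ is a difference of two independent copies of $Y$, and the same bound gives $\P(\pm\langle\bm g_i,\bm g_j\rangle>\Delta)\le N^{8/3}e^{-2r\Delta}=N^{-3}$. The total failure probability is at most $2N\cdot N^{-3/2}+N^2\cdot N^{-3}\le3N^{-1/2}$.
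\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rescale}}

\begin{lemma}\label{lem:step}
Assume \eqref{eq:hyp}, let \eqref{eq:gram} hold in head $k$, and let $\theta\ge1$. Then:
\begin{enumerate}[label=(\roman*),nosep]
\item $F$ multiplies every signal column of $\bm X_k(\theta,\delta)$ by $\gamma$.
\item If $\theta\delta\sqrt{p\log N}\le\Lambda/6$, no noise column selects an index, so $F(\bm X_k(\theta,\delta))=\bm X_k(\gamma\theta,\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\delta\le1\le\theta$.

(i) A signal column $i$ has scores $m_i\ge\theta^2(p-\Delta)$ and $m_j\le\theta^2\Delta$ for $j\ne i$. By \eqref{eq:Lambda},
\[
m_i-m_j\ge\theta^2(p-2\Delta)\ge\tfrac7{24}p>\tfrac9{32}p>\Lambda .
\]
By (M1) the column selects itself, so it is multiplied by $1+\eta\tau$.

(ii) A noise column $i$ has scores $|m_j|\le\theta\delta\Delta$ for $j\ne i$. Its own score obeys the same bound, because
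\begin{equation}\label{eq:self}
m_i=\delta^2\|\bm g_i\|^2\le2\delta^2p\le\tfrac14\delta\sqrt{p\log N} .
\end{equation}
So any two scores differ by at most $2\theta\delta\Delta\le6\theta\delta\sqrt{p\log N}\le\Lambda$, and (M2) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:gram}, \eqref{eq:gram} holds in all $K$ heads with probability at least $1-3KN^{-1/2}$. On this event, \eqref{eq:depth} lets us apply Lemma~\ref{lem:step}(ii) with $\theta=1,\gamma,\dots,\gamma^{L-1}$ in turn. Hence $\bm X_k^{(l)}=\bm X_k(\gamma^l,\delta)$ for all $k$ and all $l\le L$. By Section~\ref{sec:head}, this gives \eqref{eq:snr}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rescale}]
Work on the same event. By \eqref{eq:Lambda}, Lemma~\ref{lem:step}(ii) applies with $\theta=1$ and any noise level $\delta'\in(0,\delta]$. It gives $\gamma^{-1}F(\bm X_k(1,\delta'))=\bm X_k(1,\delta'/\gamma)$. Hence $\bm X_k^{(l)}=\bm X_k(1,\gamma^{-l}\delta)$ for all $l\ge0$, and each layer multiplies the SNR by $\gamma$.
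\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\subsection{Preliminary Results}

We may assume $K\le\sqrt N$, since otherwise the claim is vacuous. Then $n=N/K$ satisfies $\sqrt N\le n\le N/2$. We use the second moment method to find a noise column whose best score is well ahead of the rest. In head $1$, define $\xi_{ij}=\langle\bm g_i,\bm g_j\rangle/\|\bm g_i\|$ for $i\notin C_1$ and $j\in C_1$. Let
\[
s=\sqrt{2\log n+1.1\log N},\qquad t=\sqrt{2\log n+1.9\log N}.
\]
Then $1\le\sqrt{\log N}\le s<t\le2\sqrt{\log N}$ and $t-s=0.8\log N/(t+s)\ge0.2\sqrt{\log N}$.

\begin{lemma}\label{lem:outlier}
With probability at least $1-O(N^{-1/20}\sqrt{\log N})$, there are $i\notin C_1$ and $j\in C_1$ such that $\xi_{ij}>t$ and $\xi_{ij'}\le s$ for all $j'\in C_1\setminus\{j\}$.
\end{lemma}

\begin{proof}
We use the standard bounds $e^{-x^2/2}/(6x)\le\P(\xi>x)\le e^{-x^2/2}$ for $\xi\sim\mathcal N(0,1)$ and $x\ge1$. For $j\ne j'$, the variables $\xi_{ij}$ and $\xi_{i'j'}$ are independent standard normals given all the noise vectors, and hence also unconditionally. So the probability that some $i$ has two values $\xi_{ij},\xi_{ij'}$ above $s$ is at most $Nn^2e^{-s^2}=N^{-1/10}$.

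It remains to bound $\P(S=0)$, where $S$ counts the pairs with $\xi_{ij}>t$. With $q=\P(\xi>t)$,
\[
\E S=(N-n)nq\ge N^{1/20}/(12t).
\]
Only pairs with the same $j$ can be dependent. For $i\ne i'$, let $\rho$ be the cosine of the angle between $\bm g_i$ and $\bm g_{i'}$. It is symmetric and independent of $\|\bm g_i\|$, and $\rho\|\bm g_i\|\sim\mathcal N(0,1)$. By Jensen's inequality, $\E\rho^{2\nu}=\E\xi^{2\nu}/\E\|\bm g_i\|^{2\nu}\le\E\xi^{2\nu}/p^\nu$ for all integers $\nu\ge1$. Summing the exponential series gives $\E e^{x\rho}\le e^{x^2/(2p)}$.

Given $\bm g_i$ and $\bm g_{i'}$, we have $\xi_{ij}+\xi_{i'j}\sim\mathcal N(0,2+2\rho)$. Markov's inequality for $e^{t(\xi_{ij}+\xi_{i'j})}$ yields
\[
q_2:=\P(\xi_{ij}>t,\ \xi_{i'j}>t)\le e^{-2t^2}\,\E e^{t^2(1+\rho)}\le e^{-t^2+t^4/(2p)}\le36t^2q^2N^{1/8},
\]
where the last step uses $t^4\le16\log^2N$ and $p\ge64\log N$. Since $\mathrm{Var}\,S\le\E S+n(N-n)^2q_2$, Chebyshev's inequality gives
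\[
\P(S=0)\le\frac1{\E S}+\frac{q_2}{nq^2}\le12tN^{-1/20}+36t^2N^{-3/8}=O\big(N^{-1/20}\sqrt{\log N}\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{proof}
Work on the event that \eqref{eq:gram} holds in every head and that the pair $(i,j)$ of Lemma~\ref{lem:outlier} exists. This event has the stated probability. Step $l$ means the passage from $\bm Z^{(l)}$ to $\bm Z^{(l+1)}$.

We first show that some noise column selects an index at some step $l\le L-1$. Suppose not. Then Lemma~\ref{lem:step}(i) gives $\bm X_1^{(L-1)}=\bm X_1(\theta,\delta)$ with $\theta=\gamma^{L-1}$. Consider the scores of column $i$ of this matrix, and put $b=\theta\delta\|\bm g_i\|$. Since $\|\bm g_i\|^2\ge p-\Delta\ge31p/48$, we have $b\ge0.8\,\theta\delta\sqrt p$. The score against column $j$ exceeds $bt$, and the score against any other signal column is at most $bs$. By Cauchy--Schwarz and \eqref{eq:self}, the score against any noise column, including $i$ itself, is at most $\frac14\delta\sqrt{p\log N}\le bs$. By \eqref{eq:deep}, the margin is at least
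\[
b(t-s)\ge0.16\,\theta\delta\sqrt{p\log N}>\Lambda .
\]
So column $i$ selects $j$ at step $L-1$ by (M1), a contradiction.

Now let $l\le L-1$ be the first step at which a noise column of any head selects an index. By Lemma~\ref{lem:step}(ii) and \eqref{eq:Lambda}, $l\ge1$. By Lemma~\ref{lem:step}(i), $\bm X_k^{(l)}=\bm X_k(\gamma^l,\delta)$ for every $k$, and step $l$ multiplies every signal column by $\gamma$. If a noise column $\bm x_u$ selects $v$, then $v$ has the largest score, so $\langle\bm x_u,\bm x_v\rangle\ge\|\bm x_u\|^2>0$. Hence $\|\bm x_u+\eta\tau\bm x_v\|>\|\bm x_u\|$. Noise columns that select nothing are unchanged. For a cluster containing such an index $u$, step $l$ therefore multiplies the numerator of the SNR by $\gamma$ and strictly increases the denominator.
\end{proof}

\end{document}
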